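# Undecidability of the weakest constraint qualification for Lipschitzian programs with disjunctive or complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A constraint system is called qualified at a feasible point if the Kuhn–Tucker condition, written with the limiting subdifferential and the limiting normal cone, holds there for every locally Lipschitzian objective having a local minimum at that point. For polynomial inequalities on a convex polyhedron $C$, this is equivalent to the Kuhn–Tucker constraint qualification. We prove that when $C$ is a union of two convex polyhedral cones, the property is undecidable and is not definable in any o-minimal structure, already for quadratic inequalities in a fixed number of variables. The same holds for M-stationarity under quadratic inequalities and two linear complementarity pairs. For polynomial constraints with one pair we give an explicit necessary and sufficient condition. We also show that piecewise linear objectives detect every failure, so that the decision problem is co-recursively-enumerable complete.

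**Keywords** Constraint qualifications · Lipschitzian problems · M-stationarity · Undecidability

## 1 Introduction

This paper is concerned with the problem

$$(P)\qquad \min \phi(x),\qquad \text{s.t. } g(x)\le 0,\quad x\in C, \tag{1}$$

where $\phi:\mathbb R^n\to\mathbb R$ is locally Lipschitzian, $g:\mathbb R^n\to\mathbb R^m$ is polynomial, and $C$ is a finite union of convex polyhedra. Equations are written as pairs of inequalities, and the feasible point under study is the origin. It is a Kuhn–Tucker point if there is $\lambda\in\mathbb R^m_+$ with

$$0\in\partial\phi(0)+\nabla g(0)\lambda+N_C(0),\qquad \lambda^Tg(0)=0. \tag{2}$$

Here $\partial$ and $N_C$ are the limiting subdifferential and the limiting normal cone. We call the constraints *qualified* if (2) holds for every locally Lipschitzian $\phi$ that has a local minimum on the feasible set at $0$. A constraint qualification is a sufficient condition for this property, and a weakest one is an equivalent condition.

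For convex $C$ and differentiable $g$, Tong and Zheng [16] derived the version of (2) with Clarke's gradient from generalized Kuhn–Tucker and Arrow–Hurwicz–Uzawa qualifications, together with a relative interior condition. They compared these hypotheses with calmness, and their aim was to find practical qualifications for Lipschitzian objectives. For smooth objectives the corresponding search has an end point: Gould and Tolle [6] proved that Guignard's condition is necessary and sufficient in nonlinear programming. We ask whether the search has an end point for $(P)$. Two examples show that the familiar conditions do not supply one.

**Example 1.1** Guignard's condition is not sufficient. Let $C=\mathbb R^2$ and $g(x)=(-x_1,-x_2,x_1x_2)$. The feasible set consists of the two nonnegative half-axes, so Guignard's condition holds. The function $\phi(x)=-2\min\{x_1,x_2\}$ vanishes on the feasible set. The coordinates of each of its subgradients add up to $-2$, whereas (2) requires a nonnegative subgradient.

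**Example 1.2** Neither the Kuhn–Tucker qualification nor calmness is necessary. Keep $g$ and take $C=\mathbb R^2_+\cup\mathbb R^2_-$. Then $N_C(0)$ is the union of the axes, and (2) asks for a subgradient with at least one nonnegative coordinate. Minimality along the first half-axis always provides one, so the constraints are qualified. But no feasible arc has the linearized direction $(1,1)$. Calmness fails for the objective of Example 1.1, which equals $-2s$ at $(s,s)$, where the constraint violation is $s^2$.

We also treat the problem with complementarity constraints

$$(P_c)\qquad \min\phi(x),\qquad\text{s.t. } g(x)\le0,\quad 0\le G_i(x)\perp H_i(x)\ge0,\quad i=1,\dots,r, \tag{3}$$

where $G_i,H_i$ are polynomials vanishing at $0$. The role of (2) is now played by M-stationarity:

$$0\in\partial\phi(0)+\nabla g(0)\lambda-\sum_{i=1}^r\big(\mu_i\nabla G_i(0)+\nu_i\nabla H_i(0)\big), \tag{4}$$

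with $\lambda$ as in (2) and, for each $i$, either $\mu_i\nu_i=0$ or $\mu_i,\nu_i>0$. The weaker requirement $\mu_i\nu_i\ge0$ defines C-stationarity.

For smooth objectives, Ye [18] obtained (4) under Kuhn–Tucker and Abadie type conditions. Flegel, Kanzow and Outrata [4] obtained M-stationarity for disjunctive programs under a Guignard type condition, and noted that this does not extend to Lipschitzian objectives. Weakest qualifications for smooth objectives were studied by Guo and Lin [7] and by Gfrerer [5]. For Lipschitzian objectives, sufficient conditions include calmness [2], the conditions of Ye and Zhang [19], and the asymptotic regularity of Mehlitz [11].

Our main result is that no finite formula in tangent cones, normal cones, distances and limits can be both necessary and sufficient, and that no algorithm decides the property. More precisely, any effectively closed subset of $\mathbb R$ occurs as the set of qualified systems on a line in a space of quadratic constraints. This happens as soon as $C$ has two convex pieces or $r=2$. We know of no earlier result of this kind on qualification with respect to all Lipschitzian objectives. Analogous impossibility theorems for the stability of matrix products are due to Kozyakin [8] and to Blondel and Tsitsiklis [1].

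Section 2 contains three lemmas. Section 3 proves the results for $(P)$ and $(P_c)$ (Theorems 3.1 and 3.2) and the reduction to piecewise linear objectives (Theorem 3.3). Section 4 settles the cases of convex $C$ and of $r=1$, which shows that both thresholds are exact.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb B$ for the closed Euclidean unit ball, $\mathbf 1$ for a vector of ones, and $\Sigma x$ for the sum of the coordinates of $x$. Vector inequalities are componentwise. The polar of a cone $L$ is $L^\circ$.

A vector $\zeta$ is a regular subgradient of $\phi$ at $x$ if $\phi(y)\ge\phi(x)+\langle\zeta,y-x\rangle+o(|y-x|)$. For locally Lipschitzian $\phi$, the set $\partial\phi(x)$ consists of the limits of regular subgradients at points tending to $x$. We use the following facts from [14, Chaps. 8–10], in which $\phi,\psi$ are locally Lipschitzian.

* **(F1)** The map $\partial\phi$ is locally bounded and has closed graph. Clarke's gradient is the convex hull of $\partial\phi(x)$.
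* **(F2)** If $\phi+\psi$ has a local minimum at $x$ on a closed set $L$, then $0\in\partial\phi(x)+\partial\psi(x)+N_L(x)$.
* **(F3)** If $\Phi$ is smooth with Jacobian $\Phi'$, then $\partial(\phi\circ\Phi)(x)\subseteq\Phi'(x)^T\partial\phi(\Phi(x))$.

The first lemma collects standard arguments.

**Lemma 2.1** *Let $S\ni0$ be closed and semialgebraic, with Bouligand tangent cone $T$ at $0$.*

1. *Each $d\in T$ is the initial velocity of a differentiable arc in $S$ starting at $0$.*
2. *If a locally Lipschitzian $\phi$ has a local minimum on $S$ at $0$, then $\liminf_{s\downarrow0}(\phi(sd)-\phi(0))/s\ge0$ for $d\in T$. Moreover, $0\in\partial\phi(0)+N_L(0)$ for every closed cone $L\subseteq T$.*
3. *If a nonempty compact convex set $D$ misses $T$, then some convex $\phi$ has a local minimum on $S$ at $0$ and satisfies $\langle\zeta,d\rangle<0$ for all $\zeta\in\partial\phi(0)$, $d\in D$.*

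*Proof* 1. The bounded semialgebraic function $\operatorname{dist}(sd,S)/s$ has a limit as $s\downarrow0$, and the limit is $0$ because $d\in T$. A semialgebraic selection of points of $S$ nearest to $sd$ is $C^1$ for small $s>0$ [17] and equals $sd+o(s)$.

2. The inequality follows from part 1 and the Lipschitz property. By compactness of the unit sphere, it implies that $\phi+\varepsilon|\cdot|$ has a local minimum on $L$ at $0$ for each $\varepsilon>0$. Apply (F2) and let $\varepsilon\to0$.

3. Since $0\notin D$, there is a vector $l$ with $\langle l,\cdot\rangle>0$ on $D$. The closed convex cone $\mathbb R_+D$ meets $T$ only at $0$. For large $M$, the sublinear function $\phi(x)=M\operatorname{dist}(x,\mathbb R_+D)-\langle l,x\rangle$ is positive on $T\setminus\{0\}$, so it has a local minimum on $S$ at $0$. Finally $\langle\zeta,d\rangle\le\phi(d)<0$. □

The next lemma is a decrease principle in the spirit of Clarke and Ledyaev [3].

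**Lemma 2.2** *Let $\phi$ be locally Lipschitzian on $\mathbb R^p\times\mathbb R^p$. Suppose that $\min_i\xi_i<0$ and $\min_i\eta_i<0$ for every $(\xi,\eta)\in\partial\phi(0)$. Then there are $\delta,\rho>0$ with the following property. Whenever $x=(u,v)\ge0$, $s>0$ and $\Sigma x+s<\rho$, there are $w,w'\ge0$ with $\Sigma w=\Sigma w'=s$ and*

$$\phi(u+w,v)\le\phi(x)-\delta s,\qquad \phi(u,v+w')\le\phi(x)-\delta s .$$

*Proof* By (F1), choose $\delta,\rho$ so that both minima are less than $-\delta$ for all subgradients at points of norm at most $\rho$. Let $w$ minimize $\phi(u+w,v)+\delta\Sigma w$ subject to $w\ge0$, $\Sigma w\le s$. If $\Sigma w<s$, then (F2) and (F3) give $(\xi,\eta)\in\partial\phi(u+w,v)$ with $\xi+\delta\mathbf 1\ge0$, which is impossible. So $\Sigma w=s$, and comparison with the value at $w=0$ gives the first inequality. The second is symmetric. □

A set $U\subseteq\mathbb R$ is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational end points. Its complement is *effectively closed*. Given a polynomial $e(t;a,b)$ and a value of $t$, a *cycle of length $L\ge1$* is a sequence $a_0,\dots,a_L=a_0$ with $e(t;a_j,a_{j+1})<0$ for all $j<L$.

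We need the Davis–Putnam–Robinson–Matiyasevich theorem [10]: every recursively enumerable subset of $\mathbb N^3$ is the projection of the zero set in $\mathbb N^h$ of some integer polynomial.

**Lemma 2.3** *For every effectively open $U\subseteq\mathbb R$ there are $k$ and an integer polynomial $e(t;a,b)$, with $a,b\in\mathbb R^k$, such that:*

1. *if $t\in U$, there is a cycle in $\mathbb N^k$;*
2. *if there is a cycle in $\mathbb R^k$, then $t\in U$ and the cycle has length at least three.*

*Proof* Let $\mathcal A$ be the set of $(q_1,q_2,q_3)\in\mathbb N^3$ such that $q_1\ge3$ and the open interval with centre $(q_2-q_3)/q_1$ and radius $2/q_1$ lies in one of the intervals listed for $U$. This set is recursively enumerable. Hence it is the projection, to the first three coordinates, of the zeros in $\mathbb N^h$ of an integer polynomial $D$.

Put $\ell(t,y)=ty_1-y_2+y_3$ and $W(t,y)=(4+t^2+|y|^2)^{N_0}$ for $y\in\mathbb R^h$. Choose the integer $N_0\ge2$ so large that, for all $t$ and $y$, the gradients of $D$ and $\ell(t,\cdot)$ have $1$-norm at most $(4+t^2+|y|^2)^{N_0-2}$ on the cube $y+[-1,1]^h$. Since $4|y|\le4+|y|^2$, we obtain

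$$|q-y|_\infty\le\frac{4|y|}{W(t,y)}\ \Longrightarrow\ |D(q)-D(y)|\le\tfrac14,\quad|\ell(t,q)-\ell(t,y)|\le\tfrac14 . \tag{5}$$

Let $k=2h$. For $a=(y,c)$ and $b=(y',c')$ define, with $W=W(t,y)$,

$$e(t;a,b)=\ell(t,y)^2+4D(y)^2+W^2|y'-y|^2+W^4\sum_{i=1}^h(c_i'-c_i+1)^2\big[(c_i-1)^2+(c_i'-y_i')^2\big]-1 .$$

1. Let $t\in U$. Taking $q_1$ large and $q_2-q_3$ an integer nearest to $tq_1$, we find $q\in\mathbb N^h$ with $D(q)=0$ and $|\ell(t,q)|<1$. Keep $y=q$ fixed, and let each $c_i$ run periodically through $q_i,q_i-1,\dots,1$. At every step $e=\ell(t,q)^2-1<0$, so this is a cycle.

2. Extend a cycle of length $L$ to a periodic sequence $(y^j,c^j)$, $j\in\mathbb Z$. Number it so that $W(t,y^j)$ is least at $j=0$, and put $\varepsilon=1/W(t,y^0)\le1/4$. The inequalities $e<0$ give $|\ell(t,y^0)|<1$, $|D(y^0)|<1/2$ and $|y^{j+1}-y^j|<\varepsilon$.

Fix $i$. Call the step from $j$ to $j+1$ a *reset* if

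$$|c_i^j-1|<\varepsilon\quad\text{and}\quad|c_i^{j+1}-y_i^{j+1}|<\varepsilon .$$

At every other step, $e<0$ forces $|c_i^{j+1}-c_i^j+1|<\varepsilon$, so $c_i$ decreases. Each period therefore contains a reset. Choose $\alpha\le0\le\beta$ so that the steps starting at $\alpha-1$ and at $\beta$ are consecutive resets. Put $q_i=\beta-\alpha+1$, so that $1\le q_i\le L$. Adding the errors between the two resets gives

$$|y_i^\alpha-q_i|\le(q_i+1)\varepsilon,\qquad |y_i^0-y_i^\alpha|\le(q_i-1)\varepsilon .$$

Thus $|y_i^0-q_i|\le2q_i\varepsilon\le q_i/2$. Hence $q_i\le2|y^0|$ and $|y_i^0-q_i|\le4|y^0|\varepsilon$.

This holds for every $i$, so (5) yields $|D(q)|<1$ and $|\ell(t,q)|<2$. Since $D(q)$ is an integer, it is zero. Therefore $(q_1,q_2,q_3)\in\mathcal A$, and it follows that $t\in U$ and $L\ge q_1\ge3$. □

## 3 Main results

Let $S$ be the feasible set of $(P)$ or $(P_c)$, and $T$ its tangent cone at $0$. Let $K$ be the set of all vectors that may be added to $\partial\phi(0)$ in (2) or (4), respectively. It is a finite union of polyhedral cones, hence closed. Let $I=\{i:g_i(0)=0\}$. For $(P)$, the linearized cone is

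$$Z=\{d\in T_C(0):\nabla g_I(0)^Td\le0\},$$

and Guignard's condition is $T^\circ=Z^\circ$.

**Definition 3.1** A *counterexample* is a locally Lipschitzian $\phi$ that has a local minimum on $S$ at $0$ and satisfies $\partial\phi(0)\cap(-K)=\emptyset$. The constraints are *qualified* if no counterexample exists.

Objectives $f+\phi$ with $f$ differentiable, as in [16], lead to the same notion. Indeed, one replaces $f(x)$ by $\nabla f(0)^Tx+\varepsilon|x|$ and lets $\varepsilon\to0$.

**Definition 3.2** A *line of quadratic systems* is a family $g_t:\mathbb R^n\to\mathbb R^m$, $t\in\mathbb R$, with $g_t(0)=0$, whose components have degree at most two and coefficients of the form $\alpha+\beta t$ with $\alpha,\beta\in\mathbb Z$.

**Theorem 3.1** *Let $U\subseteq\mathbb R$ be effectively open. There are a line of quadratic systems $g_t$ and a union $C$ of two rational convex polyhedral cones such that:*

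1. *the constraints $g_t(x)\le0$, $x\in C$ are qualified if and only if $t\notin U$;*
2. *for every $t$, Guignard's condition holds, and (2) with Clarke's gradient in place of $\partial\phi$ holds for every locally Lipschitzian objective having a local minimum at $0$.*

The proof rests on a game. One player chooses which of two nonnegative vectors must grow, and the other chooses how it grows, trying to stay away from $S$. A counterexample corresponds to a winning strategy for the second player, and we arrange that one exists exactly when $e$ has a cycle. The cone $E$ in Step 3 is a stable bridge in the sense of Krasovskii and Subbotin [9].

*Proof* We first construct polynomial constraints, and lower their degree in the last step.

*Step 1: the constraints.* Take $e$ and $k$ from Lemma 2.3, and write $a\to b$ if $e(t;a,b)<0$. Let $p=2k+1$ and write $u\in\mathbb R^p$ as $(u_0,u^1,u^2)$ with $u^1,u^2\in\mathbb R^k$. For $i=1,2$ put

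$$\Pi^i(u)=\prod_{j=1}^k(u^i_j-u_0),\qquad \rho^i(u)=\Big(\frac{u_0}{u^i_j-u_0}\Big)_{j=1}^k\quad\text{if }\Pi^i(u)\ne0 .$$

Thus $u$ stores two points of $\mathbb R^k$. This will allow one of them to be changed continuously while the other is kept.

The polynomial $\pi(\alpha,\beta)=(\alpha-\beta)^2\big(1+(\alpha+\beta)^2\big)+(\alpha+\beta)^3$ satisfies $\pi(\alpha,\alpha)=8\alpha^3$. If $\pi(\alpha,\beta)<0$, then $\alpha+\beta<0$ and $|\alpha-\beta|<|\alpha+\beta|$, so $\alpha,\beta<0$. Define

$$F_i(u,v)=\big[\Pi^i(u)\Pi^1(v)\Pi^2(v)\big]^{2N}\,\pi\Big(e\big(t;\rho^i(u),\rho^1(v)\big),\,e\big(t;\rho^i(u),\rho^2(v)\big)\Big).$$

For large $N$ this is an integer polynomial in $(t,u,v)$ that is divisible by the bracket. It is homogeneous in $u$ and in $v$ separately.

Write $u\rightsquigarrow v$ if $F_1(u,v)<0$ or $F_2(u,v)<0$. This relation is open and is unchanged by positive scaling of either vector. It has two further properties.

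* **(a)** If $u\rightsquigarrow v$, then for some $i$ both $\rho^i(u)\to\rho^1(v)$ and $\rho^i(u)\to\rho^2(v)$.
* **(b)** If $\rho^i(u)=a$ for some $i$, $\rho^1(v)=\rho^2(v)=b$ and $a\to b$, then $u\rightsquigarrow v$.

By (a), a cycle of $\rightsquigarrow$ gives a cycle of $\to$ of the same length: at each vector $u$ of the cycle, select the point $\rho^i(u)$ named in (a).

For $x=(u,v)\in\mathbb R^{2p}$ let $\sigma(x)=\sum_{i<j}x_ix_j$. Consider the constraints

$$\begin{aligned}
&x\ge0,\qquad \sigma(x)\,(\Sigma u-9\Sigma v)(\Sigma v-9\Sigma u)=0,\\
&\sigma(x)\big[(\Sigma u-9\Sigma v)^2F_i(u,v)+(\Sigma v-9\Sigma u)^2F_i(v,u)\big]\ge0,\quad i=1,2,
\end{aligned}\tag{6}$$

and the set

$$C=\{\Sigma u\ge0,\ \Sigma v\ge0\}\cup\{\Sigma u\le0,\ \Sigma v\le0\}.$$

The feasible set $S$ is a closed cone, symmetric in $u$ and $v$. It contains the nonnegative coordinate half-axes. All its other points satisfy $\Sigma v=9\Sigma u$ or $\Sigma u=9\Sigma v$. Moreover,

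$$\text{if }u,v\ge0\text{ and }\Sigma v=9\Sigma u>0,\text{ then}\quad (u,v)\notin S\iff u\rightsquigarrow v . \tag{7}$$

The nonlinear constraints have zero gradient at $0$, and $N_C(0)=\mathbb R(\mathbf 1,0)\cup\mathbb R(0,\mathbf 1)$. Therefore

$$-K=\{(\xi,\eta):\ \xi\ge0\ \text{ or }\ \eta\ge0\}. \tag{8}$$

*Step 2: a counterexample yields a cycle.* Let $\phi$ be a counterexample with $\phi(0)=0$ and Lipschitz constant $\kappa>0$ near $0$. By (8), Lemma 2.2 applies.

Fix $M\in\mathbb N$ and a sufficiently small $s>0$. Starting from the origin, use the lemma to raise $\Sigma u$ to $s$, then $\Sigma v$ to $9s$, then $\Sigma u$ to $81s$, and so on. This produces vectors $y_0,\dots,y_M\ge0$ with $\Sigma y_j=9^js$. After $y_{j+1}$ has been produced, the current point $x$ is $(y_j,y_{j+1})$ or $(y_{j+1},y_j)$, and $\phi(x)\le-\delta\Sigma x$. Since $\phi\ge0$ on $S$ near $0$, we have $\operatorname{dist}(x,S)\ge\delta\Sigma x/\kappa$.

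Let $\Delta=\{u\ge0:\Sigma u=1\}$ and $\hat y_j=y_j/\Sigma y_j$. By the symmetry and homogeneity of $S$, all pairs $(\hat y_j,\hat y_{j+1})$ lie in

$$\Gamma=\{(u,v)\in\Delta\times\Delta:\ \operatorname{dist}((u,9v),S)\ge\delta/\kappa\}.$$

This compact set does not depend on $M$. By (7), it is contained in the open relation $\rightsquigarrow$. So there is $\theta>0$ such that $(u,v)\in\Gamma$ and $|v'-v|<\theta$ imply $u\rightsquigarrow v'$.

For large $M$ there are $i<j$ with $|\hat y_i-\hat y_j|<\theta$. Then

$$\hat y_i\rightsquigarrow\cdots\rightsquigarrow\hat y_{j-1}\rightsquigarrow\hat y_i .$$

Hence $\to$ has a cycle, and $t\in U$ by Lemma 2.3.

*Step 3: a cycle yields a counterexample.* Let $t\in U$. By Lemma 2.3 there is a nonempty finite set $\mathcal C\subset\mathbb N^k$ in which each $a$ has a chosen successor $a^+\in\mathcal C$ with $a\to a^+$. Put $a^*=(1+1/a_j)_{j=1}^k\in(1,2]^k$, and define the closed convex cones

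$$V_a^i=\{u:\ u_0\mathbf 1\le u^1,u^2\le2u_0\mathbf 1,\ \ u^i=u_0a^*\},\qquad R_a=\mathbb R_+(1,a^*,a^*).$$

Let $V_a=V_a^1\cup V_a^2$ and $V=\bigcup_{a\in\mathcal C}V_a$. Nonzero elements of $V$ have positive coordinates, and $\rho^i=a$ on $V_a^i\setminus\{0\}$. By (b),

$$u\in V_a\setminus\{0\},\quad v\in R_{a^+}\setminus\{0\}\quad\Longrightarrow\quad u\rightsquigarrow v. \tag{9}$$

A *growth path from* $v\in V\setminus\{0\}$ is a componentwise nondecreasing map $\gamma:[\Sigma v,\infty)\to V$ with $\gamma(\Sigma v)=v$ and $\Sigma\gamma(s)=s$. We claim:

$$\text{for each }c\in\mathcal C\text{, some growth path from }v\text{ lies in }R_c\text{ for all }s\ge8\Sigma v. \tag{10}$$

Suppose, for instance, that $v\in V_b^1$. Follow the broken line through

$$v,\qquad 2v_0(1,b^*,c^*),\qquad 4v_0(1,c^*,c^*),$$

and continue along $R_c$. The first segment lies in $V_b^1$ and the second in $V_c^2$. Both are nondecreasing, and the last vertex has coordinate sum at most $8pv_0\le8\Sigma v$. The case $v\in V_b^2$ is symmetric. This proves (10).

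Let $E_1$ be the set of $(u,v)\in V\times V$ with $0<\Sigma u\le\Sigma v$ for which there are $a\in\mathcal C$ and a growth path $\gamma$ from $v$ such that

$$u\in V_a,\qquad\gamma(s)\in R_{a^+}\ \text{ for all }s\ge\max\{\Sigma v,8\Sigma u\}.$$

Let $E_2$ be obtained by exchanging $u$ and $v$, and let $E=E_1\cup E_2$. This set is invariant under positive scaling. By (10), every pair in $V\times V$ with $\Sigma u=\Sigma v>0$ belongs to $E_1\cap E_2$.

*Either component can grow by any amount within $E$.* That is, for $(u,v)\in E$ and $s>0$ there are $w,w'\ge0$ with

$$\Sigma w=\Sigma w'=s,\qquad (u+w,v)\in E,\qquad(u,v+w')\in E. \tag{11}$$

By symmetry, assume $(u,v)\in E_1$. To enlarge $v$, follow $\gamma$; the pair stays in $E_1$. To enlarge $u$, first multiply it by a scalar. The same $a$ and $\gamma$ keep the pair in $E_1$ as long as $\Sigma u\le\Sigma v$. When equality is reached the pair lies in $E_2$, and we follow the growth path from $u$ given by the definition of $E_2$.

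*The closure of $E$ meets $S$ only at $0$.* Let $(u,v)\ne0$ belong to both. Since $u,v\in V$, this point is not on a coordinate axis. By symmetry we may assume $\Sigma v=9\Sigma u>0$. All nearby points $(u',v')$ of $E$ have $\Sigma v'>8\Sigma u'$, so they lie in the closed set $\bigcup_a V_a\times R_{a^+}$. Hence so does $(u,v)$. Now (9) and (7) give $(u,v)\notin S$, a contradiction.

By compactness and homogeneity, there is $M>0$ such that

$$\phi(x)=M\operatorname{dist}(x,E)-\Sigma x \tag{12}$$

is nonnegative on $S$. Also $\phi(0)=0$. By (11), for every $x\in\mathbb R^{2p}$ and $s>0$,

$$\min_{w\ge0,\ \Sigma w=s}\operatorname{dist}(x+(w,0),E)\le\operatorname{dist}(x,E).$$

A minimizing $w$ satisfies $\phi(x+(w,0))\le\phi(x)-s$. If $(\xi,\eta)$ is a regular subgradient at $x$, it follows that

$$s\min_i\xi_i\le\langle\xi,w\rangle\le-s+o(s).$$

The same argument applies to $\eta$. Passing to limits,

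$$\min_i\xi_i\le-1\quad\text{and}\quad\min_i\eta_i\le-1\qquad\text{for all }(\xi,\eta)\in\partial\phi(0). \tag{13}$$

By (8), $\phi$ is a counterexample.

*Step 4: assertion 2.* Here $Z=\mathbb R^{2p}_+$, and $T=S$ contains the coordinate half-axes. So $T^\circ=Z^\circ$.

Suppose that $\phi$ has a local minimum on $S$ at $0$ and that its Clarke gradient $A$ at $0$ misses $-K$. Both projections of the compact convex set $A$ miss $\mathbb R^p_+$. Separation gives $u,v\in\Delta$ with $\langle\xi,u\rangle<0$ and $\langle\eta,v\rangle<0$ for all $(\xi,\eta)\in A$.

The Clarke directional derivative of $\phi$ is then negative in the directions $(u,9v)$ and $(9u,v)$. So neither of them lies in the cone $S$. By (7) and symmetry, $u\rightsquigarrow v\rightsquigarrow u$. This gives a cycle of length two, which Lemma 2.3 excludes.

*Step 5: quadratic constraints.* Every monomial $t^jx^\alpha$ in the nonlinear constraints of (6) has $|\alpha|\ge2$. For a sufficiently large $J$, introduce variables $w_{j,\alpha}$ for $0\le j\le J$ and $2\le|\alpha|\le J$. Impose one equation for each variable:

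$$w_{0,\alpha}=x^\alpha\ \ (|\alpha|=2),\qquad w_{0,\alpha}=x_i\,w_{0,\alpha-e_i}\ \ (|\alpha|>2),\qquad w_{j,\alpha}=t\,w_{j-1,\alpha}\ \ (j\ge1),$$

where $i$ is a fixed index with $\alpha_i>0$ and $e_i$ is the corresponding unit vector. Replace each $t^jx^\alpha$ in the nonlinear constraints by $w_{j,\alpha}$. Replace $C$ by $C\times\mathbb R^{N'}$, where $N'$ is the number of new variables. The result is a line of quadratic systems.

The new feasible set is the graph over $S$ of a polynomial map $\omega$ with $\omega(0)=0$ and $\omega'(0)=0$. The gradients of the new equations at the origin span $\{0\}\times\mathbb R^{N'}$. So $K$, $T$ and $Z$ become $K\times\mathbb R^{N'}$, $T\times\{0\}$ and $Z\times\{0\}$.

A counterexample for the old system, regarded as independent of $w$, is one for the new system. Conversely, if $\phi(x,w)$ is a counterexample for the new system, then (F3) shows that $\phi(x,\omega(x))$ is one for the old system. Taking convex hulls gives the same statements for Clarke's gradient. Both assertions are therefore preserved. □

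**Remarks** In this construction the constraint $x\in C$ acts only through its normal cone, as in Example 1.2. The complementarity constraints of the next theorem do restrict the feasible set.

**Theorem 3.2** *Let $U\subseteq\mathbb R$ be effectively open. There are a line of quadratic systems $g_t$ and integer linear forms $G_1,H_1,G_2,H_2$ such that the constraints of $(P_c)$ are qualified if and only if $t\notin U$. For $t\in U$, the origin is a global minimizer, but not even a C-stationary point, for some Lipschitzian objective.*

*Proof* Add a variable $z\in\mathbb R$, and impose (6) together with

$$0\le\Sigma u\perp z\ge0,\qquad0\le\Sigma v\perp z\ge0 .$$

With $S$ as in Step 1, the feasible set is $(S\times\{0\})\cup(\{0\}\times\mathbb R_+)$. Inclusion (4) asks for a subgradient $(\xi,\eta,\zeta)$ with

$$\xi\ge\mu_1\mathbf 1,\qquad\eta\ge\mu_2\mathbf 1,\qquad\zeta=\nu_1+\nu_2. \tag{14}$$

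Let $t\notin U$, and let the origin be a local minimizer of a locally Lipschitzian $\phi$. Apply Step 2 to $\phi(\cdot,0)$. By (F3), there is $(\xi,\eta,\zeta)\in\partial\phi(0)$ with $\xi\ge0$ or $\eta\ge0$; by symmetry assume $\xi\ge0$. The multipliers $(\mu_1,\nu_1)=(0,\zeta)$ and $(\mu_2,\nu_2)=(\min_i\eta_i,0)$ show that the origin is M-stationary.

Let $t\in U$, and take the objective $\phi(x)+z$ with $\phi$ from (12). The origin is a global minimizer. By (13), any solution of (14) has $\mu_1,\mu_2<0$ and $\nu_1+\nu_2=1$. Hence $\mu_i\nu_i<0$ for some $i$, and C-stationarity fails.

Step 5 applies without change and makes the constraints quadratic. □

The next theorem shows that the phenomenon does not depend on pathological objectives.

**Theorem 3.3** *If the constraints of $(P)$ or $(P_c)$ are not qualified, there is a counterexample that is a minimum of finitely many maxima of finitely many rational linear forms.*

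*Proof* Let $\phi$ be a counterexample with $\phi(0)=0$ and Lipschitz constant $\kappa$ near $0$. Choose $\varepsilon>0$ such that $\partial\phi(0)+3\varepsilon\mathbb B$ misses $-K$. Choose $\tau>0$ with $\tau\kappa\le1$ and $\tau\kappa^2\le\varepsilon$.

The function $\psi(x)=\liminf_{s\downarrow0}\phi(sx)/s$ is positively homogeneous and $\kappa$-Lipschitzian. It is nonnegative on $T$ by Lemma 2.1. We approximate a homogeneous version of its Moreau envelope.

Let $|x|=1$, let $v$ minimize $\psi+|x-\cdot|^2/(2\tau)$ over $\mathbb R^n$, and put $\zeta=(x-v)/\tau$. We claim that

$$\zeta\in\partial\phi(0),\qquad\psi(v)=\langle\zeta,v\rangle. \tag{15}$$

The equality follows by minimizing along the ray through $v$. For the inclusion, use the Arzelà–Ascoli theorem to choose $s_j\downarrow0$ such that $\phi(s_j\,\cdot)/s_j$ converges locally uniformly to a function $\chi\ge\psi$ with $\chi(v)=\psi(v)$. Then $v$ is the unique minimizer of $\chi+|x-\cdot|^2/(2\tau)+|\cdot-v|^2$. Replace $\chi$ by $\phi(s_j\,\cdot)/s_j$, and let $v_j$ be a minimizer over $v+\mathbb B$. Then $v_j\to v$. For large $j$, the vector $(x-v_j)/\tau-2(v_j-v)$ is a regular subgradient of $\phi$ at $s_jv_j$. This proves (15). In particular $|\zeta|\le\kappa$ and $|v|\le2$.

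For $v\in2\mathbb B$ define

$$h_v(x)=\Big(\psi(v)+\frac{1+|v|^2}{2\tau}+\varepsilon\Big)|x|-\frac{\langle v,x\rangle}{\tau},\qquad h=\min_{v\in2\mathbb B}h_v .$$

The coefficient of $|x|$ is positive, so each $h_v$ is sublinear. On the unit sphere $h_v(x)=\psi(v)+|x-v|^2/(2\tau)+\varepsilon$, and hence

$$\psi+\varepsilon/2\le h\le\psi+\varepsilon$$

there. If $|x|=1$ and $h_v(x)=h(x)$, then (15) gives

$$\nabla h_v(x)=\zeta+\big(\varepsilon-\tfrac12\tau|\zeta|^2\big)x\in\partial\phi(0)+\varepsilon\mathbb B. \tag{16}$$

For each $j$ take a finite $1/j$-dense subset of $2\mathbb B$. For each $v$ in it, choose a maximum $h_{v,j}$ of finitely many rational linear forms with $|h_{v,j}(x)-h_v(x)|\le|x|/j$. Let $\phi_j$ be the minimum of these functions. Then $\phi_j\to h$ locally uniformly, and for large $j$,

$$\psi+\tfrac{\varepsilon}{4}|\cdot|\le\phi_j\le\psi+2\varepsilon|\cdot| . \tag{17}$$

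So $\phi_j>0$ on $T\setminus\{0\}$, and $\phi_j$ has a local minimum on $S$ at $0$.

It remains to locate the subgradients. Let $\zeta_j$ be a regular subgradient of $\phi_j$ at a unit vector $x_j$. It is a subgradient at $x_j$ of a convex function $h_{v_j,j}$ that attains the minimum there. Along any subsequence with $x_j\to x$ and $v_j\to v$, we have $h_v(x)=h(x)$ and $\zeta_j\to\nabla h_v(x)$. By (16), compactness and homogeneity, for large $j$ all regular subgradients of $\phi_j$ at nonzero points lie in $\partial\phi(0)+2\varepsilon\mathbb B$.

If $\zeta$ is a regular subgradient of $\phi_j$ at $0$, then $\langle\zeta,\cdot\rangle\le\psi+2\varepsilon|\cdot|$ by (17). Thus $\phi+3\varepsilon|\cdot|-\langle\zeta,\cdot\rangle$ has a local minimum at $0$, and $\zeta\in\partial\phi(0)+3\varepsilon\mathbb B$ by (F2).

Consequently $\partial\phi_j(0)\subseteq\partial\phi(0)+3\varepsilon\mathbb B$ for large $j$, and $\phi_j$ is a counterexample. □

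Recall that the first-order theory of the real field is decidable [15]. Recall also that a subset of $\mathbb R$ definable in an o-minimal expansion of the real field is a finite union of points and intervals [17].

**Corollary 3.1** *There are $n$, $m$ and a union $C$ of two rational convex polyhedral cones for which the following hold in the class of problems $(P)$ with quadratic $g:\mathbb R^n\to\mathbb R^m$, $g(0)=0$.*

1. *For rational data, the set of qualified systems is co-recursively-enumerable complete. In particular, it is neither decidable nor recursively enumerable.*
2. *The set of real coefficient vectors of qualified systems is not definable in any o-minimal expansion of the real field.*
3. *For rational data, no computable function of the input length bounds the number of linear forms needed in Theorem 3.3.*

*The same holds for $(P_c)$ with quadratic $g$ and two fixed linear complementarity pairs.*

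*Proof* Let $\mathcal H\subset\mathbb N$ be a complete recursively enumerable set. Apply Theorem 3.1 or 3.2 to $U=\bigcup_{j\in\mathcal H}(j-\frac14,j+\frac14)$.

1. For $j\in\mathbb N$, the system $g_j$ is qualified exactly when $j\notin\mathcal H$. This proves hardness. Whether a given rational min–max function is a counterexample is a first-order sentence over the reals. By Theorem 3.3, the unqualified systems can therefore be enumerated.

2. The unqualified systems meet the line $\{g_t\}$ in a copy of $U$, which has infinitely many components.

3. Given such a bound, the existence of a counterexample would be a computable first-order sentence, with quantifiers over the coefficients of the forms. It could then be decided, contrary to part 1. □

For constraints of fixed dimension and degree, any condition built in finitely many steps from tangent cones, normal cones, polars, distances, limits and quantifiers over vectors is semialgebraic in the coefficients. The conditions of Abadie and Guignard, local error bounds and asymptotic regularity are of this kind. Part 2 shows that no such condition is a weakest constraint qualification. Part 1 shows that even an infinite, effectively generated list of checkable sufficient conditions must miss some qualified system.

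## 4 Special cases

We now show that the degree two, the two convex pieces and the two complementarity pairs in Corollary 3.1 cannot be reduced.

If all constraint functions are affine, the constraints are always qualified. This is the well-known consequence of exact penalization and Robinson's error bound for polyhedral multifunctions [13].

Next let $C$ be convex, as in [16]. The following result is essentially classical, and is included for comparison.

**Theorem 4.1** *Let $C$ be a convex polyhedron. The constraints of $(P)$ are qualified if and only if the Kuhn–Tucker constraint qualification holds, that is, every $d\in Z$ is the initial velocity of a differentiable feasible arc starting at $0$.*

*Proof* By part 1 of Lemma 2.1, the condition says that $Z\subseteq T$. Farkas' lemma gives $K=Z^\circ=N_Z(0)$. If $Z\subseteq T$, apply part 2 of Lemma 2.1 with $L=Z$. If $d\in Z\setminus T$, part 3 with $D=\{d\}$ gives a counterexample. □

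Now consider $(P_c)$ with one pair $0\le G\perp H\ge0$. Write $G'd=\nabla G(0)^Td$ and $H'd=\nabla H(0)^Td$. Let $Z_0=\{d:\nabla g_I(0)^Td\le0\}$ and

$$A=\{d\in Z_0:G'd=0\},\qquad B=\{d\in Z_0:H'd=0\},\qquad Q=\{d\in Z_0:G'd\ge0,\ H'd\ge0\}.$$

The linearized cone is $L=(A\cup B)\cap Q$, and it contains $T$.

**Theorem 4.2** *For $r=1$, the constraints of $(P_c)$ are qualified if and only if*

$$A\subseteq T\quad\text{or}\quad B\subseteq T\quad\text{or}\quad L\subseteq T. \tag{18}$$

*Proof* By Farkas' lemma, $K=A^\circ\cup B^\circ\cup Q^\circ$. By part 2 of Lemma 2.1, each of the first two inclusions in (18) is sufficient. The third is sufficient once we verify the known inclusion $N_L(0)\subseteq K$ (compare [18]).

Since $K$ is closed, it is enough to consider a regular normal to $L$ at a point $d\in L$. If $H'd>0$, then $L$ coincides with $A$ near $d$, and the normal lies in $A^\circ$. The case $G'd>0$ is symmetric.

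If $G'd=H'd=0$, the normal lies in $(A\cap Q)^\circ\cap(B\cap Q)^\circ$. It therefore has two representations $\nabla g(0)\lambda-\mu\nabla G(0)-\nu\nabla H(0)$, with $\lambda$ as in (2), the first with $\nu\ge0$ and the second with $\mu\ge0$. If the first also has $\mu\ge0$, the normal lies in $Q^\circ$. Otherwise a convex combination of the two has $\mu=0$, and the normal lies in $B^\circ$.

Conversely, suppose that (18) fails. By symmetry we may choose $a\in(A\cap Q)\setminus T$ and $b\in B\setminus T$. If $a\in B$, replace $b$ by $a$. Otherwise, if $b\in A$, replace $a$ by $b$, noting that $A\cap B\subseteq Q$. In the remaining case $H'a\ne0$ and $G'b\ne0$, so every point strictly between $a$ and $b$ lies outside $A\cup B$.

In all cases the segment $[a,b]$ misses $T$, with $a\in A\cap Q$ and $b\in B$. Part 3 of Lemma 2.1 gives a convex $\phi$, locally minimal on $S$ at $0$, whose subgradients $\zeta$ at $0$ satisfy $\langle\zeta,a\rangle<0$ and $\langle\zeta,b\rangle<0$. Thus $-\zeta\notin A^\circ\cup Q^\circ\cup B^\circ$, and $\phi$ is a counterexample. □

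For rational data, the conditions in Theorems 4.1 and 4.2 are first-order sentences over the reals, and so are decidable.

The corresponding question for smooth objectives is decidable for every $C$ and $r$ considered here. Indeed, the gradients at $0$ of smooth functions locally minimal on $S$ form the cone $-T^\circ$ [14, Theorem 6.11], so the exact condition is $T^\circ\subseteq K$. The question for one given semialgebraic objective with rational data is decidable as well. Undecidability appears when a nonconvex multiplier cone is tested against all Lipschitzian objectives. We have not tried to minimize the dimension in Corollary 3.1, and the least possible value remains open.
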